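# The Price of Fitting: A Query–Buffer Frontier for Benign Underfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting the examples already seen can cost more than predicting well on new ones. In stochastic convex optimization, one pass of stochastic gradient descent (SGD) attains the optimal test error $O(n^{-1/2})$, yet it can leave constant training error. The known proofs of this *benign underfitting* follow the trajectory of SGD and leave open whether a different method avoids it at the same cost. We show that no first-order method does, and we determine what avoiding it costs.

Consider any randomized learner that reads $n$ examples in a stream, holds at most $M$ of them at a time, and makes $Q$ subgradient queries. Its computation and other memory are unrestricted. If its test error must be at most $\varepsilon$, then its best worst-case training error is
$$
\Theta\!\left(\frac{1}{n\,\varepsilon^{3}\sqrt{QM}}\right)
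$$
up to an additive $O(\varepsilon)$, for all $n,Q\gtrsim\varepsilon^{-2}$. In particular, training and test error can both be $O(n^{-1/2})$ with $Q\ge n$ queries exactly when $QM=\Omega(n^2)$. The lower bound holds in polynomial dimension, for losses with a common minimizer. The upper bound combines repeated small steps on each new example with rare replays of old ones.

## 1. Introduction

The usual account of learning has two steps: make the training error small, then show that the test error is close to it. Koren, Livni, Mansour, and Sherman [11] showed that this account fails for one-pass SGD on convex Lipschitz losses. Its test error is optimal while its training error can be constant. They also showed that SGD sampling *with replacement* makes both errors $O(n^{-1/2})$.

These methods make the same number of queries. The first holds one example at a time, and the second keeps the whole sample.

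Is underfitting a defect of the SGD update, or a consequence of discarding examples? Later work reduced the dimension of the hard instance [15, 17], but its lower bounds still concern SGD. They do not cover momentum, adaptive steps, injected noise, or a small replay buffer.

We answer the question for all first-order learners. Two resources matter: the number $Q$ of subgradient queries, and the number $M$ of examples held at once. At the optimal test rate, the picture is as follows.

| Learner | Queries | Examples held | Worst-case training error |
|---|---|---|---|
| One-pass SGD [11] | $n$ | $1$ | $\Theta(1)$ |
| With-replacement SGD [11] | $n$ | $n$ | $O(n^{-1/2})$ |
| Best possible learner (this paper) | $Q\ge n$ | $M$ | $\Theta\big(\sqrt{n/(QM)}\big)$, until it reaches $O(n^{-1/2})$ |

Theorem 3.1 gives the corresponding answer at every test accuracy, with no logarithmic gap. It also shows that the two resources enter only through their product.

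The obstruction has a short description. A weak signal can be found only by combining many gradients, and the combination records which examples were used. A convex loss can read that record. It can then attach to later gradients a component that harms exactly those examples. We call this component *debris*. Fresh examples do not feel the debris, so they cannot help remove it. Extra queries spread it thinly, and each stored example reveals a small part of it.

Section 2 works through this mechanism informally. Section 3 states the model and the frontier. Sections 4 and 5 prove the lower and upper bounds. Sections 6 and 7 discuss scope and earlier work, and Appendix A proves the embedding lemma used in the lower bound.

## 2. A two-stage warm-up

This section is for intuition, and no proof depends on it. Suppose the learner holds one example and queries only bounded combinations of gradients it has received.

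Let $a$ be a constant multiple of the target test error. In the first stage, example $z$ supplies the descent direction $a s_1+e_z$. The signal $s_1$ is shared, and the *fingerprints* $e_z$ are orthonormal. A combination $\sum_z b_z(as_1+e_z)$ with constant signal and bounded norm has
$$
\sum_z b_z\gtrsim \frac1a,\qquad \sum_z b_z^2\lesssim1 .
$$
By Cauchy–Schwarz, it displays the fingerprints of a set $H$ of at least order $1/a^2$ examples.

The second stage is flat until the query contains a constant amount of $s_1$. It then supplies a second signal $s_2$, again at strength $a$. Each answer also carries a new debris coordinate labelled by $H$. Acquiring $s_2$ therefore places total mass of order $1/a$ on at most $Q$ debris coordinates.

Each example in $H$ charges $Q^{-1/2}$ times this mass, which is a Lipschitz penalty. The training error is thus of order
$$
\underbrace{\frac{1}{a^2n}}_{\text{fraction harmed}}\cdot\underbrace{\frac{1}{a\sqrt Q}}_{\text{loss on each}} .
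$$

A proof must close three escapes.

- The learner may leave the span of its gradients. A random embedding makes this useless.
- It may trigger the second stage with earlier second-stage gradients and show no fingerprints. We make such queries inherit an earlier label $H$.
- It may query a stored example to locate the debris. We let each example read only a $\Theta(1/M)$ fraction of the debris coordinates. This weakens the penalty by a factor $\sqrt M$.

## 3. The frontier for learners with a replay buffer

### 3.1 Setup

An *instance* consists of a dimension $d$, a distribution over examples $z$, convex $1$-Lipschitz losses $f_z:\mathbb R^d\to\mathbb R$, and a fixed selection of subgradients $g_z(x)\in\partial f_z(x)$. Let $W$ be the Euclidean unit ball. For an i.i.d. sample $S=(z_1,\dots,z_n)$, write
$$
F(x)=\mathbb E f_z(x),\qquad F_S(x)=\frac1n\sum_{i=1}^n f_{z_i}(x),\qquad F^\star=F(w^\star)=\min_W F .
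$$

A *$(Q,M)$-learner* receives the examples in order. Each arrival enters a buffer of capacity $M$. The learner chooses what to evict, and an evicted sample point cannot be recovered. At any time it may select a buffered example $z$ and a point $x\in\mathbb R^d$, and receive $f_z(x)$ and $g_z(x)$.

The learner makes at most $Q$ such queries and has no other access to the losses. It may randomize, remember every answer, and compute without limit. Its output $\widehat w$ may lie anywhere in $\mathbb R^d$. Define
$$
E_{\rm test}=\mathbb E F(\widehat w)-F^\star,\qquad E_{\rm train}=\mathbb E F_S(\widehat w)-F^\star .
$$
Their difference is the expected generalization gap, up to sign.

Among $(Q,M)$-learners with $E_{\rm test}\le\varepsilon$ on every instance, let $\Gamma$ be the infimum of the worst-case value of $E_{\rm train}$. Throughout, $c$ and $C$ denote positive absolute constants.

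### 3.2 The query–buffer frontier

**Theorem 3.1 (Query–buffer frontier).** *Let $0<\varepsilon\le1$, $n,Q\ge20/\varepsilon^2$, and $M\ge1$. Put*
$$
\Phi=\frac{1}{n\varepsilon^3\sqrt{QM}} .
$$
*Then*
$$
c(\varepsilon+\Phi)\le\varepsilon+\Gamma\le C(\varepsilon+\Phi).
$$
*The lower bound holds in dimension polynomial in $n$ and $Q$, with nonnegative losses that all vanish at one point of $W$.*

Sections 4 and 5 prove the two inequalities.

**Reading the frontier.** The conditions on $n$ and $Q$ are, up to constants, necessary for test error $\varepsilon$ alone [13]. Training error is forced far above that level precisely when $QM\ll n^{-2}\varepsilon^{-8}$. Because the hard losses share a minimizer, the lower bound also applies to the optimization error $F_S(\widehat w)-\min F_S$.

**Corollary 3.2 (The optimal test rate).** *Fix $A\ge5$, and let $\varepsilon=A/\sqrt n\le 1$ and $Q\ge n$. With constants depending only on $A$,*
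$$
\varepsilon+\Gamma\asymp\frac1{\sqrt n}+\sqrt{\frac{n}{QM}} .
$$

*Proof.* Substitute $\Phi=A^{-3}\sqrt{n/(QM)}$ in Theorem 3.1. ∎

Thus every rate-optimal learner with $O(n)$ queries and a bounded buffer has a constant generalization gap on some instance, once $n$ is large. Training error $O(n^{-1/2})$ is attainable if and only if $QM=\Omega(n^2)$.

## 4. Every accurate learner must underfit

The lower bound follows from a statement about single runs.

**Proposition 4.1 (Test accuracy forces training loss).** *Let $n^{-1/2}\le a\le 1/(200\sqrt M)$. For every $(Q,M)$-learner there is an instance of dimension $\operatorname{poly}(n,Q)$ with the following properties. All losses are nonnegative, equal $a/48$ at the origin, and vanish at a common point of $W$. With probability at least $0.99$,*
$$
F(\widehat w)\ge\frac{a}{2000}\qquad\text{or}\qquad F_S(\widehat w)\ge\frac{10^{-8}}{n a^3\sqrt{QM}} .
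$$

### 4.1 The instance

Let $N$ be a power of two in $[100n^2,200n^2]$. Examples are uniform on the field $Z$ with $N$ elements. The sample points are distinct with probability at least $0.995$. Set
$$
m=\frac1{(120a)^2},\qquad \theta=\frac1{40an},\qquad \kappa=\frac{a}{10^4NQ},\qquad \delta=\frac{\kappa\theta}{10Q}.
$$
The assumptions give $M\le m/2\le n$ and $a,\theta\le1$.

**Colors.** Let $L$ be the power of two with $2M\le L<4M$. Choose an $\mathbb F_2$-linear map $\sigma$ from $Z$ onto a space of $L$ elements. Define
$$
\mathcal C=Z\times\sigma(Z),\qquad \mathcal C_z=\{(\alpha,\sigma(\alpha z)):\alpha\in Z\}.
$$
For $z\ne z'$, exactly $N/L$ values of $\alpha$ satisfy $\sigma(\alpha(z-z'))=0$. Hence
$$
|\mathcal C|\le4MN,\qquad |\mathcal C_z|=N,\qquad |\mathcal C_z\cap\mathcal C_{z'}|\le \frac{N}{2M}. \tag{1}
$$

**Coordinates.** A *group* is a pair $\gamma=(H,k)$ with $H\subseteq Z$ and $k\in[Q+1]$. Each group has $Q+1$ members $p=(\gamma,\ell)$, and we write $H_p=H$. Take a Euclidean space with orthonormal basis
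$$
s_1,\quad s_2,\quad e_z,\quad v_\gamma,\quad \tau_p,\quad j_{p,r}\ \ (r\in\mathcal C).
$$
We write $y[\cdot]$ for the coordinates of a vector $y$. The $j_{p,r}$ are the debris coordinates.

**Pieces.** Example $z$ has three kinds of affine pieces. Its *first-stage piece* is
$$
a\left(\tfrac14-y[s_1]\right)-y[e_z]. \tag{2}
$$
It has one *second-stage piece* for every member $p$ of every group $\gamma$:
$$
a\left(y[s_1]-y[s_2]-\tfrac18\right)+\beta_y(H_p)+y[v_\gamma]+y[\tau_p]+\frac1{\sqrt{|\mathcal C|}}\sum_{r\in\mathcal C}y[j_{p,r}], \tag{3}
$$
where $\beta_y(H)=\kappa\sum_{z'\in H}(y[e_{z'}]-\theta)$. These pieces are the same for all examples.

Finally, it has a *penalty piece*
$$
-\frac1{\sqrt{QN}}\sum_{(p,r)\in J}y[j_{p,r}]-3\delta|J| \tag{4}
$$
for every $J\subseteq\{(p,r):z\in H_p,\ r\in\mathcal C_z\}$ with $|J|\le QN$. The choice $J=\varnothing$ gives the zero piece.

Let $\mathcal P$ be the family of all pieces. Every slope has norm at most $3$, and $\log|\mathcal P|$ is polynomial in $n$ and $Q$. At $y^\star=(s_1+s_2)/3$, every nonzero piece has value at most $-\delta$.

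**Embedding.** Let $G$ map this space to $\mathbb R^d$, with independent $\mathcal N(0,1/d)$ entries. Define $f_z=\widetilde f_z/12$, where
$$
\widetilde f_z(x)=\max\Big\{\max_{\pi\text{ a piece of }z}\pi(G^\top x),\ \ 12(\|x\|-1)\Big\}.
$$
The oracle returns the gradient of a maximizing term, breaking ties in a fixed order. If that term is a piece, we say that the piece is *returned*.

**Lemma 4.2 (Reduction to the span).** *If $d\ge C\delta^{-2}Q\log|\mathcal P|$, then the following hold with probability at least $0.995$ over $G$, the sample, and the learner.*

*(a) We have $\|Gy^\star\|\le1$. Every piece $\pi$, with slope $g$, satisfies $\|Gg\|\le6$ and $|\pi(G^\top Gy^\star)-\pi(y^\star)|\le\delta$.*

*(b) Let $x$ be any query or the output, with $\|x\|\le3$. There is a vector $y$ in the span of the slopes of previously returned pieces such that*
$$
\|y\|\le6,\qquad |\pi(G^\top x)-\pi(y)|\le\delta\quad\text{for all }\pi\in\mathcal P .
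$$

The proof is in Appendix A. We call $y$ the *shadow* of $x$.

Under (a), each $f_z$ is convex, $1$-Lipschitz, and nonnegative. It equals $a/48$ at the origin and vanishes at $Gy^\star$. When $\|x\|>3$ the norm term is strictly largest, so no piece is returned.

Let $\mathcal E$ be the event that (a) and (b) hold and the sample points are distinct. It has probability at least $0.99$. Fix a matrix $G$ for which its conditional probability is at least $0.99$. This $G$ satisfies (a), so it defines a valid instance. We work on $\mathcal E$ for the rest of the proof of Proposition 4.1.

### 4.2 What the oracle can return

By (b), a returned piece is within $2\delta$ of the largest piece of that example, when both are evaluated at the shadow of the query. This is the only fact about tie-breaking that we need.

**Lemma 4.3 (Debris names many past examples).**

*(i) Whenever a second-stage piece $p$ is returned, every example in $H_p$ has been queried earlier, and $|H_p|\ge m$.*

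*(ii) Whenever a penalty piece with set $J$ is returned, every $(p,r)\in J$ has $p$ returned earlier.*

*Proof.* We use induction over the queries. Suppose both claims hold for all earlier answers, and let $y$ be the current shadow.

Expand $y$ in the previously returned slopes. Write $-b_z$ for the coefficient of the first-stage slope of $z$, and $c_p$ for the coefficient of second-stage piece $p$. Pieces not yet returned have coefficient zero. Penalty slopes involve only debris coordinates, so
$$
\begin{aligned}
y[s_1]&=a\sum_zb_z+a\sum_pc_p, & y[s_2]&=-a\sum_pc_p,\\
y[e_z]&=b_z+\kappa\!\!\sum_{p:\,z\in H_p}\!\!c_p, & y[v_\gamma]&=\sum_{p\in\gamma}c_p,\qquad y[\tau_p]=c_p .
\end{aligned} \tag{5}
$$
The last identity gives $\sum_p|c_p|\le6\sqrt Q$. By the induction hypothesis, $y[e_z]=0$ for every example not yet queried. Likewise $y[j_{p,r}]=0$ for every $p$ not yet returned.

*Penalty pieces.* Suppose $(p,r)\in J$ and $p$ has not been returned. Deleting this pair raises (4) by $3\delta$, which is impossible for a returned piece. This proves (ii).

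*The label is real.* Now let a second-stage piece with label $H$ be returned. If a member of its group was returned before, (i) follows by induction. Suppose the group is new. The piece then has value
$$
a\left(y[s_1]-y[s_2]-\tfrac18\right)+\beta_y(H).
$$
Every set $H'$ has an unused group, so $\beta_y(H)\ge\beta_y(H')-2\delta$. We have $\kappa\theta>2\delta$. Adding or deleting one element therefore shows that
$$
\{z:y[e_z]\ge2\theta\}\subseteq H\subseteq\{z:y[e_z]>0\}. \tag{6}
$$
In particular, $H$ contains only previously queried examples.

*The second stage cannot trigger itself.* At most $n$ fingerprint coordinates of $y$ are nonzero, and $\|y\|\le6$. Hence $\beta_y(H)\le6\kappa n$. Every previously returned label $H'$ has at most $n$ elements, so $\beta_y(H')\ge-7\kappa n$.

Every old group $\gamma$ has an unused member. Comparing the returned piece with that member gives
$$
y[v_\gamma]\le13\kappa n+2\delta\le14\kappa n .
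$$
Summing over the old groups gives $\sum_pc_p\le14\kappa nQ$.

*The label is large.* Comparison with the zero piece gives
$$
a\left(y[s_1]-y[s_2]-\tfrac18\right)\ge-7\kappa n .
$$
By (5),
$$
\begin{aligned}
a\sum_zy[e_z]&=y[s_1]-y[s_2]-2a\sum_pc_p+a\kappa\sum_p|H_p|\,c_p\\
&\ge\frac18-\frac{7\kappa n}{a}-28a\kappa nQ-6a\kappa n\sqrt Q\ \ge\ \frac1{10}.
\end{aligned}
$$
By (6), the examples outside $H$ contribute at most $2\theta n=1/(20a)$ to $\sum_zy[e_z]$. Cauchy–Schwarz now gives
$$
\frac1{20a}\le\sum_{z\in H}y[e_z]\le6\sqrt{|H|}.
$$
Thus $|H|\ge m$. ∎

### 4.3 From test accuracy to training loss

*Proof of Proposition 4.1.* If $\|\widehat w\|>3$, then $F(\widehat w)\ge2$ and the first alternative holds. Otherwise, let $y$ be the shadow of $\widehat w$. It satisfies (5).

*Small test loss requires the second signal.* Suppose $y[s_2]<1/16$, and let $z$ lie outside the sample. Then $y[e_z]=0$. Average its first-stage piece with a second-stage piece from an unused group with $H=\varnothing$. This gives
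$$
\widetilde f_z(\widehat w)\ge\frac a2\left(\frac18-y[s_2]\right)-\delta\ge\frac a{64}.
$$
At least half of $Z$ lies outside the sample. Hence $F(\widehat w)\ge a/1536$, and the first alternative holds.

We may therefore assume $y[s_2]\ge1/16$. By (5),
$$
\sum_{p:\,c_p<0}|c_p|\ge\frac1{16a}. \tag{7}
$$

*The buffer reaches little of the debris.* For each returned $p$, let $B_p$ be the contents of the buffer when $p$ was first returned. Suppose a returned penalty piece of example $z'$ involves $(p,r)$. Then $z'\in H_p$ and $r\in\mathcal C_{z'}$.

By Lemma 4.3, $z'$ was queried both before and after the first return of $p$. The sample points are distinct and eviction is final, so $z'\in B_p$. Consequently,
$$
y[j_{p,r}]=\frac{c_p}{\sqrt{|\mathcal C|}}\qquad\text{for every }r\notin\bigcup_{z'\in B_p}\mathcal C_{z'} .
$$
Call these colors *intact* for $p$. By (1), every $z\notin B_p$ has at least $N/2$ intact colors in $\mathcal C_z$.

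*Discarded examples pay for the rest.* For a training example $z$, let $J_z$ consist of the pairs $(p,r)$ such that $c_p<0$, $z\in H_p\setminus B_p$, and $r\in\mathcal C_z$ is intact for $p$. Then $|J_z|\le QN$, so $J_z$ defines a penalty piece of $z$. Each participating $p$ contributes at least
$$
\frac1{\sqrt{QN}}\cdot\frac N2\cdot\frac{|c_p|}{\sqrt{4MN}}=\frac{|c_p|}{4\sqrt{QM}}
$$
to the first term of (4).

Each set $H_p\setminus B_p$ contains at least $m-M\ge m/2$ training examples. Averaging over the sample and using (7),
$$
12F_S(\widehat w)\ge\frac{m}{128\,an\sqrt{QM}}-4\delta QN .
$$
Since $a^3\sqrt M\le200^{-3}$, the first term is at least $1/(n\sqrt Q)$. The second equals $10^{-6}/(nQ)$, which is less than half of the first. Substituting $m=(120a)^{-2}$ gives the second alternative. ∎

*Proof of the lower bound in Theorem 3.1.* Put $a=20000\varepsilon$, so that $a\ge n^{-1/2}$.

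If $a\le1/(200\sqrt M)$, use the instance of Proposition 4.1. There $F\ge F^\star=0$, so Markov's inequality gives $\Pr[F(\widehat w)\ge a/2000]\le0.1$. With probability at least $0.89$ we therefore have $F_S(\widehat w)\ge c\Phi$. Since $F_S\ge0$, it follows that $\Gamma\ge c\Phi$.

Otherwise $\sqrt M\ge c/\varepsilon$. Together with $n,Q\ge\varepsilon^{-2}$, this gives $\Phi\le C\varepsilon$. The claim then follows from $\Gamma\ge0$, which the identically zero loss shows. ∎

## 5. Repeated steps and sparse replay reach the frontier

The algorithm has integer parameters $1\le T\le n$, $q\ge1$, and $R\ge0$, with $qR\le T$. Put $\eta=T^{-1/2}$. A *step of size $h$* on example $z$ is the update $x\mapsto\Pi_W(x-hg_z(x))$, where $\Pi_W$ is the projection onto $W$.

Before seeing data, draw independent coins $\xi_t\sim\operatorname{Bernoulli}(R/(2T))$ and independent uniform indices $i_t\in[T]$, for $t\le T$. Let $\chi_t$ indicate that $\sum_{s<t}\xi_s<R$. Start at $x_1=0$. Round $t\le T$ has two parts.

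1. **Replay.** If $\xi_t=\chi_t=1$ and $i_t<t$, take one step of size $(qR)^{-1/2}$ on $z_{i_t}$. Call the resulting point $x_t^+$. If there is no replay, put $x_t^+=x_t$.
2. **Repeat.** From $x_t^+$, take $q$ steps of size $\eta/q$ on $z_t$, ending at $x_{t+1}$.

The output is $\widehat w=\frac1T\sum_{t\le T}x_t$. At most $R$ examples are replayed, and their indices are known in advance. This is therefore a $(qT+R,\ R+1)$-learner.

**Proposition 5.1 (Errors of the algorithm).** *On every instance,*
$$
E_{\rm test}\le3\eta,\qquad E_{\rm train}\le7\eta+\frac{14\,T}{n\sqrt{q(R+1)}} .
$$

### 5.1 Several steps on one example

A *run of length $h$* is a sequence of steps on one loss whose sizes sum to $h$.

**Lemma 5.2 (A run behaves like one step).** *Suppose a run of length $h$ on $f$ takes $x\in W$ to $x'$. For every $w\in W$,*
$$
\|x'-w\|^2\le\|x-w\|^2-2h\big(f(x)-f(w)\big)+h^2. \tag{8}
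$$
*If another run of length $h$ on $f$ takes $u\in W$ to $u'$, then*
$$
\|x'-u'\|^2\le\|x-u\|^2+4h^2. \tag{9}
$$

*Proof.* For a single step, (8) follows from convexity and nonexpansiveness of the projection. Before step $k$ of a run, the loss is at least $f(x)-\sum_{l<k}h_l$. Sum the single-step inequalities and use
$$
\sum_k\Big(h_k^2+2h_k\sum_{l<k}h_l\Big)=h^2 .
$$
This gives (8).

For (9), apply (8) to the first run with $w=u$, and to the second with $w=x'$. Adding gives
$$
\|x'-u'\|^2\le\|x-u\|^2+2h\big(f(x')-f(x)\big)+2h^2 .
$$
Finally, $f(x')-f(x)\le\|x'-x\|\le h$. ∎

### 5.2 One complete pass

The proof compares the algorithm with a much finer trajectory that is never computed. Repetition keeps the two within root-mean-square distance $O(q^{-1/2})$. Replay then only has to correct an error of that size, which is why the two gains multiply.

*Proof of Proposition 5.1.* Define the excess loss on past examples by
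$$
P_t(x)=\frac1T\sum_{i<t}\big(f_{z_i}(x)-f_{z_i}(w^\star)\big).
$$
This function is $1$-Lipschitz. Put $\lambda=\sqrt{R/q}$. The condition $qR\le T$ gives $\lambda\eta\le1/q$.

*Past loss is never very negative.* Let $v_i$ be the iterates of ordinary one-pass SGD from zero with step size $\eta$. By (8),
$$
\sum_{i<t}\big(f_{z_i}(v_i)-f_{z_i}(w)\big)\le\sqrt T\qquad\text{for all }w\in W .
$$
Since $v_i$ is independent of $z_i$, we have $\mathbb Ef_{z_i}(v_i)\ge F^\star$. Hence $\mathbb E\max_{w\in W}(-P_t(w))\le\eta$. This maximum is nonnegative, so
$$
-\mathbb E\big[\chi_tP_t(x_t)\big]\le\eta. \tag{10}
$$

*The effect of a replay.* Condition on the data and on the coins and indices of earlier rounds. Each $i<t$ is replayed with probability $\chi_tR/(2T^2)$. Thus, for any $w\in W$ that depends only on the data, (8) gives
$$
\mathbb E\|x_t^+-w\|^2\le\mathbb E\|x_t-w\|^2-\frac\lambda T\,\mathbb E\big[\chi_t\big(P_t(x_t)-P_t(w)\big)\big]+\frac1{2qT}. \tag{11}
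$$
Also $\mathbb E\|x_t^+-x_t\|\le\lambda/(2T)$. Both statements hold trivially when $R=0$.

*Test error.* The point $x_t^+$ is independent of $z_t$. Applying (8) to the run on $z_t$,
$$
\mathbb E\|x_{t+1}-w^\star\|^2\le\mathbb E\|x_t^+-w^\star\|^2-2\eta\Big(\mathbb EF(x_t)-F^\star-\frac\lambda{2T}\Big)+\eta^2 .
$$
Combine this with (10) and with (11) at $w=w^\star$, and sum over $t$:
$$
2\eta\sum_t\big(\mathbb EF(x_t)-F^\star\big)\le\frac52+2\lambda\eta\le\frac92 .
$$
Therefore
$$
\frac1T\sum_t\big(\mathbb EF(x_t)-F^\star\big)\le3\eta. \tag{12}
$$
Convexity gives the claimed test error.

*A stable reference trajectory.* Let $u_1=0$. Obtain $u_{t+1}$ from $u_t$ by $qT$ steps of size $\eta/(qT)$ on $z_t$, with no replay. Summing (8) gives $\frac1T\sum_t(\mathbb EF(u_t)-F^\star)\le\eta$.

Replace $z_i$ by an independent copy. After round $i$, the original and modified reference trajectories are within $2\eta$. Apply (9) to each later step. Their squared distance never exceeds
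$$
4\eta^2+qT^2\cdot4\Big(\frac{\eta}{qT}\Big)^2\le8\eta^2 .
$$
The modified trajectory has the same law as the original and is independent of $z_i$. Hence $\mathbb Ef_{z_i}(u_t)\le\mathbb EF(u_t)+3\eta$ for $i<t$.

Set $\alpha_t=\mathbb EF(u_t)-F^\star+3\eta\ge0$. Since $\chi_t$ is independent of the data,
$$
\mathbb EP_t(u_t)\le\alpha_t,\qquad \mathbb E\big[\chi_tP_t(u_t)\big]\le\alpha_t,\qquad \frac1T\sum_t\alpha_t\le4\eta. \tag{13}
$$

*Tracking the reference.* Let $D_t=\mathbb E\|x_t-u_t\|^2$ and $\Delta_t=P_t(x_t)-P_t(u_t)$. In round $t$, each trajectory makes $q$ runs of length $\eta/q$ on $z_t$. Apply (9) to each pair of runs, and (11) with $w=u_t$:
$$
D_{t+1}\le D_t-\frac\lambda T\,\mathbb E[\chi_t\Delta_t]+\frac5{qT},\qquad D_1=0. \tag{14}
$$
By (10) and (13), $-\mathbb E[\chi_t\Delta_t]\le\eta+\alpha_t$. Therefore, for every $t$,
$$
D_t\le\frac5q+5\lambda\eta\le\frac{10}q .
$$

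If $R=0$, this already gives $\mathbb E\Delta_t\le\sqrt{10/q}$. If $R\ge1$, summing (14) and using $D_{T+1}\ge0$ gives
$$
\frac1T\sum_t\mathbb E[\chi_t\Delta_t]\le\frac5{q\lambda}=\frac5{\sqrt{qR}} .
$$
Chebyshev's inequality gives $\Pr[\chi_t=0]\le2/R$. By Cauchy–Schwarz,
$$
\mathbb E[(1-\chi_t)\Delta_t]\le\sqrt{2D_t/R}\le\sqrt{20/(qR)} .
$$
In both cases, (13) yields
$$
\frac1T\sum_t\mathbb EP_t(x_t)\le4\eta+\frac{14}{\sqrt{q(R+1)}}. \tag{15}
$$

*Training error.* The examples $z_t,\dots,z_n$ are independent of $x_t$. Hence
$$
\mathbb EF_S(x_t)-F^\star=\frac Tn\,\mathbb EP_t(x_t)+\frac{n-t+1}{n}\big(\mathbb EF(x_t)-F^\star\big).
$$
Average over $t$, and use convexity, (12), and (15). ∎

*Proof of the upper bound in Theorem 3.1.* Take
$$
T=\lceil9/\varepsilon^2\rceil,\qquad q=\min\{\lfloor Q/T\rfloor-1,\ T\},\qquad R=\min\{M-1,\ \lfloor T/q\rfloor\}.
$$
Then $T\le10/\varepsilon^2\le\min\{n,Q/2\}$, so $q\ge1$. We also have $qR\le T$, $qT+R\le Q$, and $R+1\le M$. Moreover,
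$$
q(R+1)\ge\min\{qM,\,T\}\ge\min\Big\{\frac{QM}{3T},\,T\Big\}.
$$
Proposition 5.1 gives $E_{\rm test}\le\varepsilon$ and
$$
E_{\rm train}\le21\eta+\frac{14\sqrt3\,T^{3/2}}{n\sqrt{QM}}\le7\varepsilon+800\,\Phi .\qquad∎
$$

## 6. Discussion: cheap to learn, costly to fit

Optimal test error needs only $QM=n$. Matching it on the training set needs $QM=\Omega(n^2)$. Between these scales, Theorem 3.1 bounds the actual generalization gap from below. No argument of the form "small training error plus small gap" can then certify the optimal rate on all instances, whatever learner is chosen.

The fit can even be worse than that of doing nothing. In Proposition 4.1, take $Q=n$, $M=1$, and $a\asymp n^{-1/2}$. The origin has loss of order $n^{-1/2}$ on every example. Reducing this test loss by a sufficiently large constant factor raises the training loss by a factor of order $\sqrt n$.

The two resources are interchangeable in the formula, but the two kinds of repetition have very different query costs. At the optimal test rate, immediate repetition needs order $nk$ extra queries to reduce the training error by a factor $\sqrt k$. Delayed replay does it with order $k$ extra queries and $k$ stored examples.

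The result has three limits. First, it concerns black-box access with a fixed subgradient selection. A learner that can copy complete losses into its unrestricted memory is outside the model. Second, the hard losses are nonsmooth, and sufficient smoothness removes the phenomenon because SGD becomes stable [9]. Third, our dimension is a large polynomial. We do not know whether the nearly linear dimension known for SGD [17] suffices against all learners.

## 7. Related perspectives

**Benign underfitting.** The closest result is that of Koren et al. [11], in exponential dimension. Schliserman, Sherman, and Koren [15] reduced the dimension to nearly quadratic. Vansover-Hager, Koren, and Livni [17] reduced it to nearly linear. We take from these constructions the idea of encoding past examples in the iterate and steering toward directions that harm them. They control a known update rule. Lemma 4.3 shows that no update rule can withhold the encoding.

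**Signal and fingerprints.** Ranade and Sahai [14] prove a forced training misfit for linear predictors in a fixed-design regression model. Our first-stage slopes have their geometry of a shared signal with orthogonal example-specific components. The last step of Lemma 4.3 is their Cauchy–Schwarz participation bound. Attias et al. [3] show more generally that accurate learners in stochastic convex optimization must reveal order $1/\varepsilon^2$ of their examples.

**Lower bounds for all first-order methods.** Hiding an instance by a random embedding is standard, as is a stage that stays flat until the preceding direction is found. See Nemirovski and Yudin [13] and Woodworth and Srebro [18]. Amir et al. [2] prove an algorithm-independent lower bound for full-batch methods, where the difficulty is reaching small *test* error. Our color sets form a superimposed code [10] built from universal hashing [5].

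**Stability and repetition.** Regularized empirical risk minimization attains both optimal errors when access to the sample is unrestricted [16]. Inequality (9) is a version of the nonsmooth stability estimate of Bassily et al. [4]. Inequality (10) is a version of the bound on the empirical minimum used in [11] to analyze sampling with replacement. Agarwal et al. [1] study repeated steps on the current data, under the name data echoing, as a way to improve test error.

**Memory and forgetting.** Continual learning measures forgetting by the loss on previously seen tasks [8]. In that language, Theorem 3.1 gives the optimal benefit of a replay buffer for i.i.d. convex tasks. Known memory lower bounds for continual learning [6] and convex optimization [12] count bits. Here the number of bits is unlimited, and the scarce resource is the ability to query an old example.

## Appendix A. A random embedding confines the learner to the span

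*Proof of Lemma 4.2.* We use two standard Gaussian estimates.

- For a fixed unit vector $v$ and $0<t<1$, the chi-square tail bound gives $\Pr\big[|\|Gv\|^2-1|>t\big]\le2e^{-dt^2/8}$.
- For a fixed orthogonal projector $P$ of rank $k$, we have $\Pr\big[\|GP\|>1+\sqrt{k/d}+t\big]\le e^{-dt^2/2}$ [7, Theorem II.13].

For (a), apply the first estimate with $t=\delta/10$ to the directions of $y^\star$, of every nonzero slope $g$, and of $g\pm y^\star$. The norm bounds follow because $\|y^\star\|\le1/2$ and $\|g\|\le3$. Polarization gives
$$
|\langle Gg,Gy^\star\rangle-\langle g,y^\star\rangle|\le\frac t2\big(\|g\|^2+\|y^\star\|^2\big)\le\delta .
$$
The failure probability is at most $8|\mathcal P|e^{-d\delta^2/800}$.

For (b), fix the sample and the learner's random seed, both of which are independent of $G$. A *script* is a sequence of at most $Q$ symbols, each naming a piece or the norm term. There are at most $(|\mathcal P|+2)^Q$ scripts.

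Fix a script, and let $P$ project onto the span of the slopes it names. Simulate the learner, answering each query with the value and gradient of the scripted term, whether or not that term is the true maximum. Let $x$ be the next query or the output. Put $x=0$ if the simulation is undefined.

At a query $x'$, a piece with slope $g$ has gradient $Gg$ and value $\langle Gg,x'\rangle$ plus a fixed constant, before scaling by $1/12$. The norm term depends only on $x'$. By induction, $x$ is a function of $GP$. It is therefore independent of $G(I-P)$.

Put $y=PG^\top x$. For any piece $\pi$ with slope $g$,
$$
\pi(G^\top x)-\pi(y)=\langle G(I-P)g,\,x\rangle .
$$
Conditional on $GP$, this is a centered Gaussian. Its variance is at most $81/d$ when $\|x\|\le3$, so it then exceeds $\delta$ in absolute value with probability at most $2e^{-d\delta^2/162}$.

Since $d\ge4Q$, the second estimate gives $\|GP\|\le2$ except with probability $e^{-d/8}$. In that case $\|y\|\le6$ whenever $\|x\|\le3$.

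A union bound over scripts and pieces bounds the failure probability by
$$
(|\mathcal P|+2)^Q\left(2|\mathcal P|e^{-d\delta^2/162}+e^{-d/8}\right).
$$
For $C$ large enough, this and the failure probability in (a) sum to at most $0.005$. Every prefix of the real interaction follows some script, so (b) holds for the real queries and the output. ∎
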